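# Control Improvisation for Context-Free Grammars: A Square-Root Limit under Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much randomness an efficient improviser can retain when control improvisation is extended from finite automata to context-free grammars. We use the original formulation, which has no length bound, so words are output in compressed form. Suppose an instance admits min-entropy $h$. For every $\gamma>1/2$, no polynomial-time algorithm always achieves min-entropy $h^\gamma$, provided that learning with errors in dimension $k$ is hard with modulus about $2^{k^\theta}$ for every $\theta<1$. This holds over a one-letter alphabet, even when feasibility is promised. Under that assumption the exponent is tight: for every $\gamma<1/2$ we give an unconditional polynomial-time scheme achieving $h^\gamma$, for all context-free grammars and all admissibility predicates given by DFAs. Assuming only $\mathsf P\ne\mathsf{NP}$, no polynomial-time scheme retains a constant fraction of $h$.

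## 1 Introduction

Control improvisation, defined by Fremont, Donzé, Seshia, and Wessel [7], asks for a random generator of words with three properties. Every output lies in a given language, most outputs are admissible, and no output has probability above a bound $\rho$. The last condition demands $h=\log(1/\rho)$ bits of min-entropy. Fremont et al. solve the problem in polynomial time for DFAs and prove it $\#\mathsf P$-hard for NFAs. They also show that, with a SAT solver, a small increase in $\rho$ suffices to handle symbolic automata of small diameter. They propose context-free languages as a next step, a natural one since fuzz testing often specifies input formats by grammars.

Later work on grammars imposes a length bound written in unary. In that model, Fremont, Donzé, and Seshia [8] give polynomial-time schemes for an unambiguous grammar combined with a DFA. Ambiguity makes the exact problem $\#\mathsf P$-hard, but it does not prevent approximation. The randomized counting algorithms for NFAs [2] and grammars [13] (see also [20, 21]) determine the best $\rho$ to within a factor $1+\tau$, in time polynomial in the input and $1/\tau$. Without a length bound, a grammar of size $n$ can generate words of length $2^{\Omega(n)}$, and these algorithms take exponential time. Finite unary grammars are closely related to integer expressions, whose exact decision and counting problems are studied in [19].

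We ask how much of the entropy can be kept in the original model. Under a lattice assumption, the answer is about its square root. Our results are:

- A lower bound: under learning with errors (LWE) with subexponential modulus, min-entropy $h^\gamma$ is unattainable in polynomial time for $\gamma>1/2$ (Sec. 3);
- $\mathsf{NP}$-hardness of retaining any constant fraction of $h$ (Sec. 3);
- A matching algorithm for unary grammars, based on lattice reduction (Sec. 4);
- A polynomial-time scheme attaining $h^\gamma$ for every $\gamma<1/2$, for all grammars and DFA predicates, with compressed output (Sec. 5).

The LWE bound applies the known idea of lossy functions [16], using LWE in knapsack form [14]. The $\mathsf{NP}$-hardness proof adapts the recursive composition of Halperin and Krauthgamer [9]. Most of the work lies in showing that no grammar is substantially worse than the lossy examples. That argument uses Babai's algorithm [3], the greedy selection of dissociated sets familiar from additive combinatorics, and a recursion in the spirit of Chekuri and Pál [4]. One subroutine follows an idea of Luttenberger, Palenta, and Seidl [12].

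Section 6 summarizes the results. Proofs omitted from the main text are given in full in the Appendix.

## 2 Background and Problem Definition

### 2.1 Grammars and Compressed Words

Logarithms are to base 2, and $\lambda$ is the empty word. An *acyclic grammar* has rules of the forms $X\to YZ$, $X\to a$, and $X\to\lambda$, and has no recursive or useless nonterminals. Its size $n\ge2$ is a bound on the number of rules. In polynomial time one can test whether a context-free language is empty or infinite, and otherwise compute an acyclic grammar for it.

A *straight-line program* (SLP) is an acyclic grammar with one rule per nonterminal, so it represents a single word. Lengths, factors, and concatenations of SLP words are computable in polynomial time. So are equality [17] and the shortest period [11]. Longest common prefixes, and hence lexicographic comparisons, follow by binary search. We likewise store derivation trees with shared subtrees.

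We also use the theorem of Fine and Wilf [6]: a word with periods $p,q$ and length at least $p+q-\gcd(p,q)$ has period $\gcd(p,q)$.

### 2.2 Problem Definition

**Definition 2.1** (after [7]). An *instance* consists of a context-free grammar $G$, a DFA $\mathcal D$, and rationals $\epsilon\in[0,1]$ and $\rho\in(0,1/2]$ written in binary. Put $I=L(G)$, $A=I\cap L(\mathcal D)$, and $h=\log(1/\rho)$.

A distribution on $I$ is *$(\epsilon,\rho)$-improvising* if it gives $A$ probability at least $1-\epsilon$ and each word probability at most $\rho$. The instance is *feasible* if such a distribution exists. An *$(\epsilon,\rho)$-improviser* is a probabilistic algorithm that outputs an SLP whose word has such a distribution.

By [7, Theorem 3.1], an instance is feasible exactly when $|I|\ge1/\rho$ and $|A|\ge(1-\epsilon)/\rho$.

Compressed output is needed even for DFAs: every improvising distribution on $a^*$ has expected length $\Omega(1/\rho)$. Allowing it only strengthens our lower bounds.

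**Definition 2.2.** An *$f(h)$-scheme* is a deterministic polynomial-time algorithm that returns either $\bot$ or an $(\epsilon,2^{-f(h)})$-improviser. It may return $\bot$ only on infeasible instances. The expected running time of its improvisers must be bounded by a fixed polynomial in the size of the instance.

The case $f(h)=h$ corresponds to the polynomial-time improvisation schemes of [7].

**Running Example.** The expression $U=(\lambda\mid a)(\lambda\mid a^2)(\lambda\mid a^3)$ has eight derivations but only seven words, since $1+2=3$. With every word admissible, $\rho=1/7$ is feasible, whereas choosing a derivation uniformly achieves only $\rho=1/4$. Our first lower bound hides many such coincidences among large exponents.

## 3 Nonexistence of Efficient Improvisers

Call an instance *simple* if its alphabet is $\{a\}$, its DFA accepts every word, and $\epsilon=0$.

**Definition 3.1.** Fix a rational $\theta\in(0,1)$. For dimension $k$, let $q=2^{\lceil k^\theta\rceil}$, and let $\chi$ be the centered Gaussian of standard deviation $\sqrt k$, rounded to an integer. The assumption $\mathrm{LWE}(\theta)$ states that no probabilistic polynomial-time algorithm distinguishes
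$$(\mathbf B,\ \mathbf Bs+e \bmod q)\qquad\text{from}\qquad(\mathbf B,\ y)$$
with non-negligible advantage. Here $\mathbf B\in\mathbb Z_q^{k\times k}$ and $y\in\mathbb Z_q^k$ are uniform, and $s,e\leftarrow\chi^k$.

This is Regev's problem [18] in the normal form of [1]. Refuting it would give polynomial-time quantum algorithms for worst-case lattice problems with approximation factor $2^{O(k^\theta)}$ [15, 18]. We assume hardness only against classical algorithms.

**Theorem 3.2.** *Assume $\mathrm{LWE}(\theta)$, and let $\gamma>1/(1+\theta)$. No probabilistic algorithm, given any feasible simple instance, samples from a $(0,2^{-h^\gamma})$-improvising distribution in expected polynomial time. In particular, if $\mathrm{LWE}(\theta)$ holds for all $\theta<1$, there is no $h^\gamma$-scheme for any $\gamma>1/2$.*

*Proof.* Put $m=\lfloor (k\log q)/2\rfloor=\Theta(k^{1+\theta})$. For a list $Y=(y_1,\dots,y_m)$ of vectors in $\{0,\dots,q-1\}^k$, let $t_j$ be the integer whose base-$q$ digits are $y_j$. Write $\Sigma(Y)$ for the set of subset sums of $t_1,\dots,t_m$. We compare two distributions of $Y$.

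*Uniform lists.* Each nontrivial relation $\sum c_jt_j=0$ with $c_j\in\{-1,0,1\}$ holds with probability at most $q^{-k}\le4^{-m}$. So $|\Sigma(Y)|=2^m$, except with probability at most $(3/4)^m$.

*Lossy lists.* Let $y_j=\mathbf Bs_j+e_j\bmod q$, with a common matrix $\mathbf B$ and independent $s_j,e_j$. With probability $1-o(1)$, all entries of all $s_j,e_j$ have absolute value at most $k$. For $J\subseteq\{1,\dots,m\}$, the integer vector $\sum_{j\in J}y_j$ is determined modulo $q$ by $\sum_Js_j$ and $\sum_Je_j$. Each of its coordinates then has at most $m$ possible values, and the vector determines $\sum_Jt_j$. Hence
$$|\Sigma(Y)|\le(2mk+1)^{2k}m^k=2^{O(k\log k)}.$$

These two distributions are indistinguishable under $\mathrm{LWE}(\theta)$. This follows by a hybrid argument over $j$, since anyone who knows $\mathbf B$ can generate the other entries of the list.

Suppose the sampler exists. Given a challenge list $Y$, draw a uniform list $Y'$ and a uniform bit $\beta$. Set $Y_\beta=Y$ and $Y_{1-\beta}=Y'$, and form the simple instance with $\rho=2^{-m}$ and
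$$I=\{a^{2t}:t\in\Sigma(Y_0)\}\cup\{a^{2t+1}:t\in\Sigma(Y_1)\}.$$
Apart from one extra letter in the odd half, each half is a product of factors $(\lambda\mid a^{2t_j})$. Repeated doubling therefore gives a grammar of polynomial size. Because of $Y'$, the instance is feasible with probability $1-o(1)$.

Run the sampler for ten times its polynomial time bound. Accept if it outputs a word whose length has parity $1-\beta$.

If $Y$ is uniform, the instance is independent of $\beta$, so we accept with probability at most $1/2$. If $Y$ is lossy then, outside an event of probability $o(1)$, the words of parity $\beta$ have total probability at most $2^{O(k\log k)-m^\gamma}$. This is $o(1)$, since $\gamma(1+\theta)>1$. By Markov's inequality we accept with probability at least $9/10-o(1)$, contradicting indistinguishability. ∎

A weaker bound needs no cryptographic assumption.

**Theorem 3.3.** *If simple instances have a $ch$-scheme for some constant $c>0$, then $\mathsf P=\mathsf{NP}$.*

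*Proof sketch.* We encode a gap version of 3SAT as a covering problem and compose it with itself. In the result, either everything or only a small fraction can be covered. A unary grammar then turns each covered element into a freely chosen digit of the word's length. See the Appendix. ∎

## 4 Unary Grammars

We now show that the exponent $1/2$ can be approached. The following terms apply to acyclic grammars over any alphabet.

The *piece* $(X,\bot)$ is the set of derivation trees with root $X$. For $Y\ne X$, the piece $(X,Y)$ is the set of partial derivation trees with root $X$ and exactly one unexpanded leaf, the *hole*, labelled $Y$. We consider only nonempty pieces, of which there are at most $n^2$, and call their members *fillings*.

The fillings of a piece are the derivation trees of an acyclic grammar of size $O(n)$. To obtain it, use three copies of each nonterminal, for nodes to the left of, on, and to the right of the path to the hole, and let the hole derive $\lambda$.

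A *frame* for a piece is like a filling, except that it may also contain *slots*. A slot labelled $(X,\bot)$ is a leaf standing for $X$. A slot labelled $(X,Y)$ stands for $X$ and has a single child $Y$. Substituting a filling for each slot turns the frame into a filling. Conversely, a *fragment* of a tree is a subtree, or a subtree with one proper subtree removed, and contracting disjoint fragments to slots produces a frame.

A *cube* of dimension $g$ is a frame with $g$ slots and two chosen fillings for each. It has $2^g$ members.

Frames are themselves derivations in an acyclic system of rules. So, given a set $\mathcal B$ of pieces, bottom-up dynamic programming finds a frame with the largest number of slots in $\mathcal B$. If there are at least $b$, we can keep the first $b$ and fill the others arbitrarily, in time polynomial in $n$ and $b$. If there are fewer, the next lemma applies.

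**Lemma 4.1.** *Suppose every frame for $P$ has fewer than $b$ slots in $\mathcal B$. Then every filling of $P$ arises from a frame with at most $6b$ nodes and no slot in $\mathcal B$. There are at most $(2n)^{12b}$ such frames.*

The *length* of a filling is its number of letters. Let $\Lambda(P)$ be the set of lengths of fillings of $P$.

**Lemma 4.2.** *In polynomial time we can compute an integer $\ell_0$ and at most $K=O(n^2)$ pairs of fillings of $P$, such that every element of $\Lambda(P)$ is $\ell_0$ plus a subset sum of the pairs' length differences.*

**Lemma 4.3.** *Given integers $a_1,\dots,a_r,x$, a polynomial-time algorithm either finds integers $c_i$ with $x=\sum c_ia_i$ and $|c_i|\le2^r$, or correctly reports that there is no such representation with all $c_i\in\{-1,0,1\}$.*

Lemma 4.3 is the source of the square root. When we get stuck after finding $r$ independent choices, the remaining lengths are described by $r$ coefficients of about $r$ bits each.

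**Theorem 4.4.** *Fix an integer $t\ge1$. Given a unary acyclic grammar $G$ of size $n$ and an integer $d\ge1$, in time polynomial in $n$ and $d$ we can find a cube of derivation trees whose members have distinct lengths. Its dimension $g$ satisfies*
$$g\ge d\qquad\text{or}\qquad\log|L(G)|=O\big((g+1)\,d^{1/t}(d+\log n)\big).$$
*The implied constant depends only on $t$.*

*Proof.* Fix $b\ge1$, and put $r=b^t$ and $M=K2^r$. For a list $D=(a_i)$ of integers, let
$$\mathrm{Box}(D)=\Big\{\sum c_ia_i: c_i\in\mathbb Z,\ |c_i|\le M\Big\}.$$
We define a procedure $\mathrm{Find}_j(P,D)$ for $0\le j\le t$ and $|D|+b^j\le r$. It has two outcomes.

- *Success.* It returns a cube for $P$ of dimension $b^j$, with an ordering of the slots. No slot's length difference is a $\{-1,0,1\}$-combination of $D$ and the earlier differences.
- *Failure.* In this case $\Lambda(P)$ is covered by at most $2^{\kappa_j}$ translates of $\mathrm{Box}(D)$, where $\kappa_j$ is specified below.

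For $j=0$, apply Lemma 4.3 to $D$ and each difference from Lemma 4.2. If some difference is reported to have no small representation, return its pair as a one-slot cube. Otherwise $\Lambda(P)\subseteq\ell_0+\mathrm{Box}(D)$, and we fail with $\kappa_0=0$.

For $j\ge1$, let $\mathcal B$ initially contain all pieces, and proceed as follows.

1. Find a frame for $P$ with exactly $b$ slots $Q_1,\dots,Q_b$, all in $\mathcal B$. If there is none, fail.
2. Set $D'=D$. For $i=1,\dots,b$, call $\mathrm{Find}_{j-1}(Q_i,D')$. On success, append the returned differences to $D'$. On failure, remove $Q_i$ from $\mathcal B$ and return to step 1.
3. Substitute the $b$ returned cubes into the frame and return the result.

A returned cube has the required property by construction. There are at most $n^2$ restarts, so for fixed $t$ the running time is polynomial in $n$ and $b$.

Suppose the procedure fails. Each removed piece $Q$ failed for a list $D'$ extending $D$ by at most $b^j$ entries. So $\Lambda(Q)$ is covered by $2^{\kappa_{j-1}}(2M+1)^{b^j}$ translates of $\mathrm{Box}(D)$.

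By Lemma 4.1, $\Lambda(P)$ lies in a union of $(2n)^{12b}$ sets, each a translated sum of at most $6b$ such sets $\Lambda(Q)$. A sum of $6b$ copies of $\mathrm{Box}(D)$ is covered by $(6b)^r$ translates of it. We may therefore take
$$\kappa_j=12b\log(2n)+6b\big(\kappa_{j-1}+b^j\log(2M+1)\big)+r\log(6b).$$
Since $\log(2M+1)=O(r+\log n)$, induction gives $\kappa_t=O(b^{t+1}(b^t+\log n))$.

Now run $\mathrm{Find}_t$ on the start symbol, with $D$ empty, for $b=1,2,\dots,\lceil d^{1/t}\rceil$. The members of any returned cube have distinct lengths. Otherwise, the last slot on which two members of equal length differ would violate the success condition.

If every run succeeds, the last has $g\ge d$. If the first failure is at $b$, return the preceding cube, or a single tree when $b=1$. Then $g=(b-1)^t$, and $\log|L(G)|\le\kappa_t$ because $\mathrm{Box}(\emptyset)=\{0\}$. The claim follows from $b^t\le2^t(g+1)$ and $b\le2d^{1/t}$. ∎

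**Running Example.** In $U$, the differences $1$ and $2$ meet the success condition, and $3$ cannot be added to them. They give the cube $(\lambda\mid a)(\lambda\mid a^2)$, whose four members are distinct.

## 5 Arbitrary Alphabets

Over larger alphabets, length alone misses some of the entropy. For example, $UbUb$ has 49 words but only 13 lengths. We will combine several cubes, following each with a letter that reveals, up to a few possibilities, where it ended.

The *head* of a filling is the word to the left of its hole, or its whole yield if it has no hole. A set of words is a *prefix chain* if it is totally ordered by the prefix relation. *Suffix chains* are defined symmetrically. A piece is:

- *narrow* if its heads form a prefix chain or a suffix chain;
- *forking* if its heads do not form a prefix chain.

A piece may be both. Distinct heads of a narrow piece have distinct lengths.

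**Lemma 5.1.** *In polynomial time we can decide whether the heads of a piece form a prefix chain, and if not, find two fillings with incomparable heads. The same holds for suffix chains.*

**Lemma 5.2.** *Let $V$ be a prefix chain or a suffix chain of $2^g$ words, whose lengths are a constant plus the subset sums of $g$ positive integers. Let $v$ be a word and $c_0\ne c_1$ letters. There is a map $c:V\to\{c_0,c_1\}$ such that every word has at most $3(g+1)^2$ prefixes of the form $u\,v\,c(u)$ with $u\in V$. Given the kind of chain and SLPs for $u$, $v$, and the longest word of $V$, we can compute $c(u)$ in polynomial time.*

For the next two lemmas, fix $t$, an acyclic grammar $G$ of size $n$, and an integer $d>\log n$. Assume that the only start rule is $S\to S_0E$, where $E\to0\mid1$. Put
$$w(g)=\max\big(1,\ g-\lceil\log(3(g+1)^2)\rceil\big),$$
and choose an absolute integer constant $\beta$ with $g+1\le\beta w(g)$ for all $g\ge0$.

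For each narrow piece $P$, take the grammar of its fillings, erase the letters to the right of the hole, and identify all remaining letters. Apply Theorem 4.4 with parameter $\beta d$. This gives a cube of $2^{g_P}$ fillings of $P$ whose heads have distinct lengths. If $N_P$ is the number of heads of $P$, then
$$w(g_P)\ge d\qquad\text{or}\qquad\log N_P=O\big(w(g_P)\,d^{1+1/t}\big).\tag{1}$$

A *plan* is a frame for $(S,\bot)$ whose slots, in preorder, are grouped into consecutive *units*. There are two kinds of unit.

- A single forking slot, called a *marker*. This unit has weight 1.
- A narrow slot $P$, called the *source*, followed by a marker. If $P$ has a hole, the marker must be its child. This unit has weight $w(g_P)$.

The weight of a plan is the sum of the weights of its units. Dynamic programming finds a plan of maximum weight in polynomial time. It treats a source with a hole together with its marker, and records whether a source is awaiting a marker on entry to and exit from each subtree. If the weight is at least $d$, we can keep at most the first $d$ units and still have weight at least $d$.

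**Lemma 5.3.** *A plan of weight at least $d$ gives a polynomial-time sampler on $L(G)$ under which every word has probability at most $2^{-d}$.*

*Proof.* For each marker, fix two fillings with prefix-incomparable heads. We fill the units in order. When a unit is reached, all the text $y$ to the left of its first slot is determined.

For a unit of weight 1, give its source, if any, a fixed filling, and choose between the marker's two fillings by a fair coin.

For any other unit, choose the source's filling uniformly from its cube, and let $u$ be its head. The text between $u$ and the marker does not depend on this choice. Indeed, it is empty if the source has a hole, and otherwise it comes from the frame and earlier units. So the two marker fillings continue the output after $u$ with $vc_0\cdots$ and $vc_1\cdots$, where $v$ and $c_0\ne c_1$ do not depend on $u$. Select the filling given by $c(u)$ in Lemma 5.2.

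Fix a target word $z$, and condition on all earlier choices. In either case, the output up to the end of the current marker's head is a prefix of $z$ with probability at most $2^{-w}$, where $w$ is the unit's weight. In the second case, this is Lemma 5.2 applied to what follows $y$ in $z$. The output equals $z$ only if this event occurs for every unit. Multiplying the conditional probabilities proves the lemma. ∎

The *mirror* of $G$ reverses the right side of every rule. A plan for the mirror also gives a sampler for $L(G)$, by reversing the output.

**Lemma 5.4.** *If neither $G$ nor its mirror has a plan of weight at least $d$, then $\log|L(G)|=O(d^{2+1/t}\log d)$.*

*Proof.* By (1), the sources of any single plan satisfy
$$\sum_P\log N_P=O(d^{2+1/t}).\tag{2}$$
We will describe the yield of an arbitrary derivation tree using the sources of $O(\log d)$ plans.

*Paths.* Call a node with nonterminal $X$ *wide* if $(X,\bot)$ is not narrow. This notion is unchanged by mirroring. The subtree at a wide node is forking in both grammars, and every ancestor of a wide node is wide.

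Let $W_1,\dots,W_m$ be the lowest wide nodes, from left to right. Their subtrees can serve as the markers of a plan, so $m<d$. The last of them is the leaf $E$.

Partition the wide nodes into $m$ downward paths, each ending at some $W_j$, by always continuing into a wide child with the most $W_j$ in its subtree. The *level* of a path is the number of other paths met on the way from it to the root. Entering a new path at least halves the number of $W_j$ below, so there are at most $1+\log d$ levels. Paths of equal level lie in disjoint subtrees.

*Cutting a path.* Let $F_0$ be the subtree at the bottom node of a path. A *step* consists of any other node of the path together with its off-path subtree.

Moving upward from $F_0$, collect steps for as long as the piece of the collected fragment is not forking. Call this fragment $R_1$; it may be empty. Call the next step $B_1$, and put $F_1=B_1\cup R_1$, which is forking. Start again above $B_1$, obtaining $R_2,B_2,F_2$, and so on to the top of the path.

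Each nonempty $R_i$ is narrow and lies directly above $F_{i-1}$. The fragments $F_i$ on all paths of one level are disjoint and forking, so there are fewer than $d$ of them. We also cut every path in the same way in the mirror tree.

*The description.* To describe the text to the left of a path, record the head of each nonempty $R_i$. For each $B_i$ whose off-path child is on the left, record that child's yield if the child is not wide. If it is wide, it starts another path, whose yield we describe recursively.

Describe the text to the right of the path symmetrically, using the mirror cuts. For the bottom node, record its rule and the yields of its children, which are not wide. Starting from the root path, these records determine the word.

There are $O(d\log d)$ records. Each recorded word is a head of a narrow piece $P$ of $G$ or its mirror. We specify it by the name of $P$ and an index of $\lceil\log N_P\rceil$ bits. Names, rules, and delimiters take $O(d\log d\log n)$ bits in total.

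*Bounding the indices.* Every recorded fragment is a source in one of the following plans.

(a) Fix a level and a parity. On the paths of that level, pair each nonempty $R_i$ whose index has that parity with the marker $F_{i-1}$.

(b) Fix a level and a parity. On the paths of that level, pair each recorded left child of a $B_i$ whose index has that parity with the marker $F_{i-1}$.

(c) Take the mirror versions of (a) and (b).

(d) Fix a parity and a side. For each non-leaf $W_j$ whose index has that parity, pair its child on that side with the subtree at $W_{j+1}$. This marker exists because $W_m$ is a leaf.

In each case the parity condition makes the fragments disjoint, and each source is followed in preorder by its own marker. Sources with holes occur only in (a) and its mirror, where the marker is directly below the source. So these are plans, and there are $O(\log d)$ of them.

By (2), the indices take $O(d^{2+1/t}\log d)$ bits. Since $\log n<d$, this also bounds the whole description. ∎

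**Theorem 5.5.** *For every $\delta>0$ there are a constant $C$ and a deterministic algorithm with the following property. Given any context-free grammar $G$ and integer $d\ge1$, it runs in time polynomial in $|G|$ and $d$. It either correctly reports that $|L(G)|\le2^{Cd^{2+\delta}}$, or returns a polynomial-time sampler of SLPs for words of $L(G)$ that gives each word probability at most $2^{-d}$.*

*Proof.* The empty language is trivial. If $L(G)$ is infinite, a cycle in a reduced Chomsky normal form gives SLPs for a pumping decomposition. We output $uv^iwx^iy$ for a uniform $i<2^d$.

Otherwise, build an acyclic grammar of size $n$ for $L(G)\{0,1\}$, with the start rule required above.

If $2^d\le n$, list $\min(2^d,|L(X)|)$ distinct words for each nonterminal $X$. This can be done bottom-up with SLP equality tests, because a product of nonempty sets of words is at least as large as either factor. Sample uniformly from the list for $L(G)$ if it is full, and otherwise report.

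If $2^d>n$, choose $t>1/\delta$ and search for a plan of weight at least $d+1$ in the grammar and its mirror. If there is one, use Lemma 5.3 and delete the appended letter, which at most doubles each probability. If there is none, Lemma 5.4 justifies the report. ∎

**Theorem 5.6.** *For every $\gamma\in(0,1/2)$, the class of all instances has an $h^\gamma$-scheme.*

*Proof.* We may assume that $\gamma$ is rational. Choose $\delta>0$ with $\gamma(2+\delta)<1$, and compute an integer $d$ with $h^\gamma+1\le d\le h^\gamma+3$. There is a constant $h_0$ such that $h\ge h_0$ implies $d\le h/2$ and $Cd^{2+\delta}<h/2$. The product construction gives a grammar for $A$ in polynomial time. There are three cases.

(A) $h<h_0$. List up to $\lceil1/\rho\rceil$ words from each of $I$ and $A$, as in the preceding proof. These lists decide feasibility. If the instance is feasible, the construction of [7, Theorem 3.1] on the listed words gives an $(\epsilon,\rho)$-improviser. This suffices, since $h\ge1$.

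(B) $h\ge h_0$ and $1-\epsilon\ge\sqrt\rho$. Feasibility implies $|A|\ge2^{h/2}$. Apply Theorem 5.5 to $A$. A report proves infeasibility, and a sampler is a $(0,2^{-d})$-improviser.

(C) $h\ge h_0$ and $1-\epsilon<\sqrt\rho$. Apply Theorem 5.5 to $I$. Return $\bot$ on a report, or if $\epsilon<1$ and $A$ is empty. Otherwise, output a fixed word of $A$ with probability $1-\epsilon$, and run the sampler with probability $\epsilon$. Each word then has probability at most $\sqrt\rho+2^{-d}\le2^{1-d}\le2^{-h^\gamma}$. ∎

## 6 Conclusion

For context-free specifications without a length bound, polynomial time suffices to retain almost the square root of the available min-entropy. Under LWE with subexponential moduli, no larger exponent is possible. Table 1 collects the bounds.

| Min-entropy guaranteed | Instances | Polynomial-time scheme |
|---|---|---|
| $h^\gamma$, $\gamma<1/2$ | any grammar and DFA | exists |
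| $h^\gamma$, $\gamma>1/2$ | already simple ones | none, if $\mathrm{LWE}(\theta)$ holds for some $\theta>1/\gamma-1$ |
| $ch$, $c>0$ | already simple ones | none, unless $\mathsf P=\mathsf{NP}$ |

*Table 1. Context-free control improvisation with compressed output, where $h=\log(1/\rho)$.*

We leave open the endpoint $\gamma=1/2$, and whether some exponent below 1 can be excluded without a lattice assumption.

## A Proofs

**Proof of Theorem 3.3.** Consider CNF formulas with $r$ clauses, each on three distinct variables. It is $\mathsf{NP}$-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $r/10$ clauses [10].

*A covering problem.* Create an element $(C,x,b)$ for each clause $C$, each variable $x$ in it, and each bit $b$. Each variable $x$ has two *options* $b\in\{0,1\}$, and option $b$ covers all elements $(C,x,b)$. Each clause $C$ has its seven satisfying assignments $\alpha$ as options, and $\alpha$ covers the three elements $(C,x,1-\alpha(x))$.

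Choose a prime $q$ with $14r<q\le28r$. Pad the elements to a set identified with $\mathbb F_q$, and add a compulsory option covering the padding. Name the options by distinct $o\in\mathbb F_q$, and let $S_o$ be the set covered by $o$.

A *selection* takes the compulsory option and one option for each variable and clause. It covers each element at most twice, and covers as many elements twice as it leaves uncovered. In the satisfiable case, some selection covers everything. In the other case, every selection covers at least a fraction $\eta=1/280$ of the elements twice.

*Composition.* Define vector spaces $\Omega_0=\{0\}$ and $\Omega_{i+1}=\mathbb F_q\times\Omega_i\times\Omega_i$. For $B\subseteq\Omega_i$, put
$$\phi_o(B)=\{(e,x,y):e\in S_o,\ x+oy\in B\}.$$
Let $\mathcal F_0=\{\Omega_0\}$. Let $\mathcal F_{i+1}$ consist of the sets $\bigcup_o\phi_o(B_o)$, where $o$ ranges over a selection and each $B_o\in\mathcal F_i$. Write $p_i$ for the largest density of a set in $\mathcal F_i$.

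In the satisfiable case, $p_i=1$ for all $i$. In the other case, note that for $o\ne o'$ and uniform $x,y$, the points $x+oy$ and $x+o'y$ are independent and uniform. So above an element $e$ covered zero, one, or two times, the density is at most $0$, $p_i$, or $2p_i-p_i^2$ respectively. Hence $p_{i+1}\le p_i-\eta p_i^2$, and $p_H\le c/4$ for a constant $H$ depending only on $c$.

*The grammar.* Put $\Omega=\Omega_H$, which has polynomial size. Each $\phi_o$ commutes with unions, so $\mathcal F_H$ is described by an expression of polynomial size. Its $N$ leaves are explicit subsets of $\Omega$. Each gate either chooses one argument or takes the union of all its arguments.

Let $M=2^{|\Omega|+N}$, and write lengths in base $M^2$, with one digit for each element of $\Omega$. Replace a leaf $B$ by the language of words whose length has arbitrary digits below $M$ on $B$ and zero digits elsewhere. This language is a product of polynomially many factors $(\lambda\mid a^{2^j})$. Replace choice gates by alternation and union gates by concatenation. No carries occur, since $NM\le M^2$.

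Set $h=|\Omega|\log M$. In the satisfiable case the language has at least $M^{|\Omega|}=2^h$ words. In the other case each length has at most $c|\Omega|/4$ nonzero digits, so the number of words is at most
$$2^{|\Omega|}M^{c|\Omega|/2}<2^{ch}$$
for large $r$. A $ch$-scheme must therefore return an improviser in the first case and $\bot$ in the second. ∎

**Proof of Lemma 4.1.** We mark nodes of the given filling from the bottom up. Mark the hole, if there is one. Mark a node if the subtrees of both its children contain marks.

Any other node $s$ has either no marked descendant or a unique highest one. Its *open fragment* is the subtree at $s$, with the subtree at that descendant removed if it exists. Mark $s$ if the piece of its open fragment is in $\mathcal B$.

The open fragments that cause marks are disjoint, so there are at most $b-1$ of them. Counting the hole, there are at most $b$ lowest marks, and hence at most $b-1$ marks of the branching kind. So at most $2b-1$ nodes are marked.

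Each connected component of unmarked nodes is the open fragment of its top node, so its piece is not in $\mathcal B$. That top node is the root or a child of a marked node, so there are at most $4b-1$ components. Contracting them gives the required frame.

Finally, a frame is determined by its preorder sequence of rules, slots, and the hole. With a padding symbol there are at most $4n^2$ labels, which gives the count. ∎

**Proof of Lemma 4.2.** By passing to the grammar of fillings, we may assume that $P$ has no hole. Fix a default derivation tree, of length $\ell_X$, for each nonterminal $X$. For a rule $\pi:X\to YZ$, put $e_\pi=\ell_Y+\ell_Z-\ell_X$. For a rule $\pi:X\to u$ with $|u|\le1$, put $e_\pi=|u|-\ell_X$.

Let $\ell_0$ be the default length at the root. By telescoping, a tree using each rule $\pi$ exactly $m_\pi$ times has length $\ell_0+\sum_\pi m_\pi e_\pi$.

Let $\mu_X\le2^{O(n)}$ be the largest number of occurrences of $X$ in a filling. Dynamic programming finds $\mu_X$ and a filling attaining it. Writing each $m_\pi$ in binary shows that every length is $\ell_0$ plus a subset sum of the $O(n^2)$ numbers $2^je_\pi$, where $\pi$ is a rule for $X$ and $2^j\le\mu_X$.

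It remains to realize each of these numbers as a difference. In a filling attaining $\mu_X$, the occurrences of $X$ have disjoint subtrees, by acyclicity. For one filling, give all of them the default tree. For the other, instead expand the first $2^j$ by $\pi$, followed by defaults. Both have shared representations of polynomial size, since only the nodes on one path contain occurrences of both kinds. ∎

**Proof of Lemma 4.3.** The case $r=0$ is trivial. Using Hermite normal form [5], determine whether $\sum c_ia_i=x$ has an integer solution, and report if it does not. Otherwise, compute one solution and a basis for the lattice of homogeneous solutions.

For a lattice of rank at most $r$, Babai's polynomial-time algorithm [3] finds a lattice point whose distance from a given target is within a factor $2^{r/2}$ of the minimum. It therefore gives a solution $c$ whose Euclidean norm is within that factor of the least possible.

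If $\|c\|\le2^{r/2}\sqrt r$, return $c$; its entries have absolute value at most $2^r$. Otherwise every solution has norm greater than $\sqrt r$, so none lies in $\{-1,0,1\}^r$. ∎

**Proof of Lemma 5.1.** The heads of a piece form the language of an acyclic grammar of size $O(n)$. As in [12], we replace the language of each nonterminal by at most three words.

Say that $V'\subseteq V$ *represents* $V$ if, for every word $z$ such that $V'z$ is a prefix chain, each word of $Vz$ is a prefix of a word of $V'z$. This relation is transitive and is preserved by unions.

It is also preserved by products. Suppose $V'$ and $W'$ represent nonempty sets $V$ and $W$, and $V'W'z$ is a chain. Let $v\in V$ and $w\in W$. Since $W'z$ is a chain, $wz$ is a prefix of some $w'z$ with $w'\in W'$. Since $V'w'z$ is a chain, $vw'z$ is a prefix of some $v'w'z$ with $v'\in V'$. Hence $vwz$ is a prefix of $v'w'z$.

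An explicit list that is not a chain is represented by any incomparable pair in it. For a chain with longest word $Z$, write $Z=u\alpha_u$ for each other word $u$. Then $uz$ is a prefix of $Zz$ exactly when $z$ is a prefix of the infinite word $\alpha_u^\omega$.

Keep $Z$ and the two words whose $\alpha_u^\omega$ are lexicographically least and greatest. These represent the list, because a common prefix of the two extremes is a prefix of all the others. The comparisons take polynomial time, since $\alpha^\omega$ and $\beta^\omega$ compare as $\alpha\beta$ and $\beta\alpha$ do.

Compute representatives bottom-up, adding at most three shared tree nodes per nonterminal. Taking $z=\lambda$ shows that the final representative is a chain exactly when the whole language is. For suffix chains, reverse the grammar of heads. ∎

**Proof of Lemma 5.2.** Fix a word $z$, and call $u\in V$ *consistent* if $u\,v\,c(u)$ is a prefix of $z$.

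*Prefix chains.* At least one of $vc_0$ and $vc_1$ has no period of at most $(|v|+1)/2$. Otherwise, by Fine and Wilf, the greatest common divisor of two such periods would be a period of $v$, forcing $c_0=c_1$. Fix such a word $vc_*$.

Let $Z$ be the longest word of $V$. If $uv$ is a proper prefix of $Z$, choose $c(u)$ to differ from the next letter of $Z$. Otherwise put $c(u)=c_*$. In both cases $u\,v\,c(u)$ is not a prefix of $Z$.

Let $\ell$ be the length of the longest common prefix of $z$ and $Z$. Every consistent $u$ satisfies $|u|\le\ell\le|uv|$. In the first case $\ell=|uv|$, which allows only one $u$. In the second case $u$ gives an occurrence of $vc_*$ in $z$ covering position $\ell+1$. Distinct occurrences start more than $(|v|+1)/2$ apart, so there are at most two of these. Thus at most three words are consistent.

*Suffix chains.* For nonempty $u$ with shortest period $p$, put $c(u)=c_1$ if $uvc_0$ has period $p$, and $c(u)=c_0$ otherwise. Then $u\,v\,c(u)$ does not have period $p$. Choose $c(\lambda)$ arbitrarily.

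Suppose $u$ and $u'$ are consistent, with $0<|u|<|u'|\le\frac32|u|$. Then $u$ is both a prefix and a suffix of $u'$. So their shortest periods satisfy
$$p\le p'\le|u'|-|u|\le|u|/2.$$
By Fine and Wilf applied to $u$, $p$ divides $p'$. Since $u$ contains the first $p'$ letters of $u'$, $p$ is also a period of $u'$, and so $p=p'$.

The words $u$ and $u'$ end with the same $p$ letters. Hence $c(u)=c(u')$, and after both words the period breaks at the same position of $v\,c(u)$. This gives two different lengths for the longest prefix of $z$ with period $p$, a contradiction. So consistent nonempty words have lengths differing by factors greater than $3/2$.

Every length in $V$ is a sum of some of $g+1$ fixed nonnegative numbers. A nonzero length therefore lies in $[x,(g+1)x]$, where $x$ is its largest summand. There are at most $g+1$ such intervals, and each contains at most $2g+1$ consistent lengths. Including the empty word, the total is at most $(g+1)(2g+1)+1\le3(g+1)^2$. ∎
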